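# LOCAL RATES OF CONVERGENCE OF PRODUCT KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [1] considered, for a sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^p$, the product kernel estimates

$$f_{n,h}(x)=\frac1n\sum_{k=1}^nK_h(x-X_k),\qquad K_h(y)=\prod_{i=1}^p\frac1{h_i}K_0\Big(\frac{y_i}{h_i}\Big). \tag{1.1}$$

For smooth $f$ the leading term of the bias is a multiple of $\sum h_i^2\,\partial_i^2f$, and this gives a mean square error of order $n^{-4/(4+p)}$. When $p=1$, the leading term vanishes on an interval only if $f$ is linear there. When $p\ge2$, it can vanish throughout a region for an infinite-dimensional family of densities, and the $p$ bandwidths may be used to cancel further terms. We ask how far this can go: how fast can (1.1) converge on an open set?

Let $U$ be a nonempty, bounded, connected open set, and put

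$$J_n(h)=\int_U|f_{n,h}(x)-f(x)|\,dx .$$

Take $K_0(t)$ proportional to $(1-t^2)^m$ on $[-1,1]$, with $m$ a positive integer. This includes the Epanechnikov, biweight and triweight kernels. Let $f$ be any density, smooth or not, which is not an exponential polynomial on $U$. Let $c$ be the number of independent homogeneous linear differential equations with constant coefficients that $f$ satisfies on $U$, as defined in Section 2; then $0\le c\le p-1$. We show that, for some $\varepsilon>0$, with probability one

$$\liminf_{n\to\infty}\ n^{2/(4+d)}\inf_{\max h_i\le\varepsilon}J_n(h)>0,\qquad d=\frac p{c+1}. \tag{1.2}$$

Here the bandwidths may depend on $f$ and on the sample, though not on $x$, and their ratios are unrestricted. For every $c$, some density attains the rate in (1.2) with equal bandwidths (Theorem 4.2). If $c\le p-2$, small bandwidths can attain it only when they are all of the same order (Theorem 3.2).

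Thus $c$ equations can divide the effective dimension by $c+1$, and can do no more. In particular $d\ge1$. *For these kernels, exponential polynomials apart, the best local rate is the univariate one in every dimension*: $n^{-2/5}$ for the absolute error and $n^{-4/5}$ for the square error.

More generally, for any even probability kernel $K_0$ with compact support and bounded variation, the supremum of the exponents attainable for $J_n$, over the same densities and with bandwidths tending to zero, is $2\lambda_p/(4\lambda_p+1)<1/2$ (Theorem 3.3). The number $\lambda_p$ is an algebraic index of the cumulants of $K_0$. We evaluate it for the kernels above by reduction modulo a prime, which is $5$ for the Epanechnikov kernel. There is no such restriction for a spherically symmetric kernel with compact support, since it estimates harmonic densities without bias.

The closest earlier results are of three kinds. Devroye and Penrod [3] proved, for every density on the line, a lower bound of order $n^{-2/5}$ for the expected $L_1$ error over the whole line; see also [2]. Holmström and Klemelä [6] obtained multivariate bounds of order $n^{-2/(4+p)}$ for the error over the whole space. A bound of that order fails locally when $p\ge2$. Terrell and Scott [10] observed that the leading term of the bias can be cancelled at a single point where the Hessian is indefinite. Finally, Flatto [4], Friedman and Littman [5] and Iwasaki [7] studied functions which are reproduced exactly by all dilates of one measure. Their reduction to differential equations is the one used in Theorem 4.1. Our main step, Theorem 3.1, is a quantitative bound in which each coordinate is dilated separately.

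## 2. Preliminary results

Throughout, $K_0$ is an even probability density of bounded variation which vanishes outside $[-1,1]$. We write

$$b_h=K_h*f-f,\qquad v=h_1\cdots h_p,\qquad H_\varepsilon=(0,\varepsilon]^p,$$

and $h_{(1)}\ge\dots\ge h_{(p)}$ for the ordered bandwidths. Constants may depend on $f$, $U$ and $K_0$.

Let $I$ be the ideal of complex polynomials $P(\xi_1,\dots,\xi_p)$ such that $P(\partial)f=0$ on $U$ in the sense of distributions. Let $V\subset\mathbb C^p$ be its set of common zeros. Let $T$ be the set of indices $i$ for which $I$ contains a nonzero polynomial in $\xi_i$ alone. By the Nullstellensatz, $i\in T$ if and only if $\xi_i$ takes finitely many values on $V$.

Hence $V$ is finite exactly when $f$ satisfies an ordinary differential equation with constant coefficients in each variable. This means that $f$ agrees almost everywhere on $U$ with an *exponential polynomial*, a finite sum of terms $P(x)\exp(\xi\cdot x)$ with $\xi\in\mathbb C^p$. In every other case we put

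$$c=p-\dim V\in\{0,\dots,p-1\}. \tag{2.1}$$

Next let $\Phi$ be the entire function defined by

$$\Phi(\xi^2)=\int\exp(\xi t)K_0(t)\,dt,\qquad\text{and write}\quad\log\Phi(z)=\sum_{k\ge1}\gamma_kz^k \tag{2.2}$$

near $z=0$. Thus $(2k)!\,\gamma_k$ is the cumulant of order $2k$ of $K_0$, and $\gamma_1>0$. Given positive integers $e_1,\dots,e_k$ with sum $|e|$, and complex numbers $a_1,\dots,a_k$ not all zero, let $N(a,e)$ be the order of the zero at $\sigma=0$ of

$$\prod_{i=1}^k\Phi(a_i\sigma^{e_i})-1. \tag{2.3}$$

The *index* of the kernel is

$$\lambda_j=\sup_{k\le j}\ \sup_{a,e}\ \frac{N(a,e)}{|e|}. \tag{2.4}$$

**LEMMA 2.1.** *We have $1=\lambda_1\le\lambda_2\le\cdots$, and every $\lambda_j$ is finite.*

PROOF. Only the finiteness needs proof. Since $\Phi$ is nonconstant and $|\Phi(z)|\le\exp|z|^{1/2}$, Hadamard's theorem shows that $\Phi$ has a zero. The product in (2.3) therefore has a zero and is never identically $1$.

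Suppose that $N(a,e)/|e|\to\infty$ along a sequence. We may assume that $k$ is fixed, that all $a_i\neq0$, and that $e_1=\min e_i$. Pass to a subsequence along which each fraction $e_i/e_1$, in lowest terms, either is constant or has numerator tending to infinity. Let $B$ be the set of indices of the first kind; it contains $1$. For $i\in B$ we have $e_i=g\epsilon_i$, where the $\epsilon_i$ are fixed positive integers and $g$ is a varying one.

Fix an integer $M\ge1$. If $e_i$ divides $gM$, the numerator of $e_i/e_1$ is at most $M$. So eventually no $e_i$ with $i\notin B$ divides $gM$. Also $gM<N(a,e)$ eventually. The coefficient of $\sigma^{gM}$ in the logarithm of the product then gives

$$\sum_{i\in B,\ \epsilon_i\mid M}\gamma_{M/\epsilon_i}\,a_i^{M/\epsilon_i}=0 .$$

This equation is preserved by the substitution $a_i\to\tau^{\epsilon_i}a_i$. We may therefore normalize $\max_{i\in B}|a_i|^{1/\epsilon_i}=1$ and pass to a limit $a^*\neq0$, which satisfies the equation for every $M$. Then $\prod_{i\in B}\Phi(a_i^*\sigma^{\epsilon_i})\equiv1$, a contradiction. ∎

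**LEMMA 2.2.** *If $K_0(t)$ is proportional to $(1-t^2)^m$ on $[-1,1]$, with $m$ a positive integer, then $\lambda_j=1$ for every $j$.*

PROOF. Put $q=2m+3$. The moment of order $2k$ of $K_0$ is $\prod_{i=0}^{k-1}(2i+1)/(q+2i)$, so

$$\Psi(z):=\Phi(2qz)=1+z+\sum_{k\ge2}\beta_kz^k,\qquad\beta_k=\frac{q^{k-1}}{k!\,\prod_{i=1}^{k-1}(q+2i)}. \tag{2.5}$$

Let $Q=\ell^\alpha$ be the largest prime power in the factorization of $q$, and let $\nu$ be the $\ell$-adic valuation. Since $q$ is odd and $q\ge5$, we have $Q\ge5$ and $\alpha(\ell-1)\ge4$. By Legendre's formula,

$$\nu(k!)\le\frac{k-1}{\ell-1}\le\frac{\alpha(k-1)}4 .$$

We claim that $\nu(\beta_k)>0$ for all $k\ge2$. The numerator of $\beta_k$ has valuation $\alpha(k-1)$. If $k\le Q$, then $\nu(q+2i)=\nu(i)$ for $1\le i<k$, and the denominator has valuation at most $2\nu(k!)\le\alpha(k-1)/2$.

If $k>Q$, let $i_0$ maximize $\nu(q+2i)$ over $1\le i<k$. For the other $i$ we have $\nu(q+2i)\le\nu(i-i_0)$, and these numbers add up to at most $\nu(k!)$. The denominator thus has valuation at most $\alpha(k-1)/2+\nu(q+2i_0)$. Now $q$ is a product of distinct odd numbers between $3$ and $Q$, so

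$$q\le Q^{(Q-1)/2}<\tfrac12Q^{(k-1)/2}.$$

Also $2(k-1)<\frac12Q^{(k-1)/2}$, because $k\ge6$ and $Q\ge5$. Hence $q+2i_0<Q^{(k-1)/2}$, which gives $\nu(q+2i_0)<\alpha(k-1)/2$ and proves the claim.

Suppose now that $\lambda_j>1$. Then there are $e$ and $a\ne0$ with

$$\prod_i\Psi(a_i\sigma^{e_i})\equiv1\pmod{\sigma^{|e|+1}}. \tag{2.6}$$

Embed the finitely generated field $\mathbb Q(a_1,\dots,a_k)$ in an algebraic closure of the $\ell$-adic numbers. After a substitution $a_i\to\tau^{e_i}a_i$ we may assume that $\min_i\nu(a_i)/e_i=0$. In the residue field $\Psi$ becomes $1+z$, and (2.6) becomes

$$\prod_i(1+\tilde a_i\sigma^{e_i})\equiv1\pmod{\sigma^{|e|+1}},$$

where the residues $\tilde a_i$ are not all zero. The left side is a nonconstant polynomial of degree at most $|e|$, so this is impossible. ∎

*Remark 2.1.* If all $e_i$ are equal, the coefficients of the logarithm of the product in (2.3) are $\gamma_l\sum_ia_i^l$. By Newton's identities, $N(a,e)\le|e|$ in this case whenever $\gamma_1\cdots\gamma_k\neq0$. If $\gamma_k=0$, the $k$th roots of unity show that $\lambda_k\ge2$. Thus $\lambda_p=1$ implies $\gamma_1\cdots\gamma_p\ne0$.

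Unequal exponents impose further conditions. For $k\le3$ and $\gamma_2\ne0$, the only new case is, up to scaling, $e=(1,1,2)$ and $a=(1,-1,-2\gamma_2/\gamma_1)$. It follows that $\lambda_3=1$ if and only if $\gamma_2\gamma_3(\gamma_1^2\gamma_4+2\gamma_2^3)\ne0$. For the uniform kernel, $\gamma_k=(-1)^{k-1}\zeta(2k)/(k\pi^{2k})$, so that $\lambda_3=1$. We have not evaluated its index for $j\ge4$.

The next lemma replaces the convolution by a differential operator. Its remainder involves only the bandwidths outside $T$, and this is what will allow arbitrary ratios. We write $\Phi_r$ for the Taylor polynomial of $\Phi$ of degree $r$.

**LEMMA 2.3.** *Suppose $V$ is infinite, and put $u=\max_{i\notin T}h_i^2$. For $i\in T$ there are polynomials $\rho_i(h_i;\cdot)$ of bounded degree, tending coefficientwise to $1$ as $h_i\to0$, with the following property. For every $r\ge1$ and $\varphi\in C_c^\infty(U)$, as $h\to0$,*

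$$\int b_h\varphi=\langle P_h(\partial)f,\varphi\rangle+O(u^{r+1}),\qquad P_h(\xi)=\prod_{i\in T}\rho_i(h_i;\xi_i)\prod_{i\notin T}\Phi_r(h_i^2\xi_i^2)-1. \tag{2.7}$$

PROOF. The function $G(y)=\int f(x+y)\varphi(x)\,dx$ is smooth. It satisfies $\int b_h\varphi=\int K_hG-G(0)$ and $P(\partial)G(0)=\langle P(\partial)f,\varphi\rangle$. In a cube about $0$ it is annihilated by $P(\partial)$ for every $P\in I$.

For $i\in T$ choose a nonzero $Q_i(\xi_i)\in I$, of degree $d_i\ge1$. Let $\eta_{il}$, $0\le l<d_i$, be the solutions of $Q_i(d/dt)\eta=0$ with $\eta_{il}^{(k)}(0)=\delta_{kl}$ for $0\le k<d_i$. In the cube,

$$G(y)=\sum_{(l_i)_{i\in T}}\ \prod_{i\in T}\eta_{il_i}(y_i)\ \Big(\prod_{i\in T}\partial_i^{l_i}G\Big)(y'),$$

where $y'$ is $y$ with its coordinates in $T$ replaced by $0$. Integrate against $K_h$, and apply Taylor's theorem in the remaining coordinates. This gives (2.7) with

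$$\rho_i(h_i;\xi_i)=\sum_{l<d_i}\xi_i^l\int\eta_{il}(h_it)K_0(t)\,dt .\qquad∎$$

The random part of the error is treated by Poissonization, as is usual in the $L_1$ theory (cf. [2]).

**LEMMA 2.4.** *Suppose $\int_Uf>0$. There are $\varepsilon,\kappa>0$ such that, for each $\delta>0$, with probability one, for all large $n$,*

$$J_n(h)\ge\kappa\min\{1,(nv)^{-1/2}\}\quad\text{for all }h\in H_\varepsilon\text{ with }v\le n^{-\delta}. \tag{2.8}$$

PROOF. Choose $\eta>0$ and a compact $C\subset U$ of measure $|C|>0$ on which $f\ge2\eta$. Put $\tau=2^{-p-1}|C|$. If $nv\le\tau$, then $f_{n,h}$ vanishes outside a set of measure at most $|C|/2$, and $J_n(h)\ge\eta|C|$. So let $nv>\tau$.

Write $R_k(z)=z+\prod_i(-kh_i,kh_i)$. As $\max h_i\to0$, the average of $f$ over $R_1(z)$ converges in $L_1$ to $f(z)$. Hence, for a small $\varepsilon\le1$ and all $h\in H_\varepsilon$, the points $z\in C$ such that

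$$R_3(z)\subset U\quad\text{and}\quad\int_{R_1(z)}f\ge\eta v$$

form a set of measure at least $|C|/2$. Averaging over the translates of the lattice $\prod_i6h_i\mathbb Z$, we find $M\ge|C|/(2\cdot6^pv)$ such points for which the boxes $R_3(z)$ are disjoint.

Let the number of observations be Poisson with mean $n$, keeping the divisor $n$ in (1.1). The $M$ variables

$$Y_z=n\int_{R_2(z)}(f_{n,h}-f)$$

are then independent. Each is the number $\Pi$ of observations in $R_1(z)$ plus a variable independent of $\Pi$. Here $\Pi$ is Poisson with mean $\mu\ge\eta nv\ge\eta\tau$. For every real $y$,

$$E(\Pi-y)^2=\mu+(\mu-y)^2,\qquad E(\Pi-y)^4\le8\{3\mu^2+\mu+(\mu-y)^4\}.$$

The Paley–Zygmund inequality gives $P(Y_z^2\ge\eta nv/2)\ge\theta$, where $\theta>0$ depends only on $\eta\tau$. By Hoeffding's inequality, at least $\theta M/2$ of these events occur, except with probability at most $\exp(-\theta^2M/2)$. When they do, $J_n(h)\ge2\kappa(nv)^{-1/2}$ for a suitable $\kappa\le\eta|C|$.

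Conditioning on there being exactly $n$ observations multiplies the bound on the exceptional probability by at most $3\sqrt n$. For $v\le n^{-\delta}$ the result is smaller than every power of $1/n$.

The bandwidths under consideration satisfy $\tau/n\le h_i\le1$. Their set therefore contains a net of $O((n\log n)^p)$ points with mesh $1/n$ in the variables $\log h_i$. Since $K_0$ has bounded variation,

$$|J_n(h)-J_n(h')|\le\int|K_h-K_{h'}|\le\text{const}\sum_i|\log(h_i/h_i')| .$$

The error $O(1/n)$ made in passing to the net is negligible, and the Borel–Cantelli lemma completes the proof. ∎

Our examples will be supplied by the following lemma.

**LEMMA 2.5.** *Let $Z\subset\mathbb C^p$ be nonempty, bounded and invariant under complex conjugation. There is a density with $V\supset Z\setminus\{0\}$ which, on an open ball containing $\bar U$, has the form*

$$f(x)=A+\sum_l\alpha_l\operatorname{Re}\exp(\xi^{(l)}\cdot x),\qquad\xi^{(l)}\in Z,\quad\sum_l|\alpha_l|<\infty. \tag{2.9}$$

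*For this density and all small $h$,*

$$\sup_{x\in U}E[f_{n,h}(x)-f(x)]^2\le\text{const}\,\Big\{\sup_{\xi\in Z}\Big|\prod_i\Phi(h_i^2\xi_i^2)-1\Big|^2+\frac1{nv}\Big\}. \tag{2.10}$$

PROOF. Let $(\xi^{(l)})$ be dense in $Z$. For $\alpha$ in the real space $\ell^1$, let $g_\alpha$ be the series in (2.9). Every polynomial vanishing on $Z$ annihilates $g_\alpha$. Among the polynomials of degree at most $k$, let $W_k$ be a complement of those vanishing on $Z$. Let $\Gamma_k(\alpha)$ be the Gram determinant in $L_2(U)$ of the functions $P(\partial)g_\alpha$, where $P$ runs through a basis of $W_k$.

For large $L$, no nonzero member of $W_k$ vanishes at all of $\xi^{(1)},\dots,\xi^{(L)}$. Since distinct exponentials are linearly independent, $\Gamma_k\ne0$ at the sequence consisting of $L$ ones followed by zeros. Now $\Gamma_k$ is continuous, and is a polynomial on each line, so its zero set is nowhere dense. By Baire's theorem there is an $\alpha$ with $\Gamma_k(\alpha)\ne0$ for all $k$. Every polynomial annihilating this $g_\alpha$ on $U$ vanishes on $Z$.

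Add a large constant to $g_\alpha$, restrict to the ball, and normalize to obtain $f$. If $P\in I$, then each $\xi_iP$ annihilates $g_\alpha$, so $P$ vanishes on $Z\setminus\{0\}$. Finally, convolution with $K_h$ multiplies $\exp(\xi\cdot x)$ by $\prod_i\Phi(h_i^2\xi_i^2)$, and the variance is $O(1/(nv))$ because $f$ is bounded. This gives (2.10). ∎

## 3. Asymptotic bounds for $J_n(h)$

We measure the bias by the seminorm

$$\|g\|=\sup\Big\{\Big|\int g\varphi\Big|:\ \varphi\in C_c^\infty(U),\ \int|\partial_1\cdots\partial_p\varphi|\le1\Big\},$$

where $\varphi$ may be complex. These test functions are bounded by $1$, so $\|g\|\le\int_U|g|$. Let $F_n$ and $F$ be the empirical and true distribution functions. Integration by parts gives $\|f_{n,h}-K_h*f\|\le\sup|F_n-F|$, and hence

$$J_n(h)\ge\|b_h\|-\sup|F_n-F|\qquad\text{for every }h. \tag{3.1}$$

**THEOREM 3.1.** *(Lower bound for the bias). Let $f$ be a density which is not an exponential polynomial on $U$, and put $j=c+1$. There are $\varepsilon,\kappa>0$ such that*

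$$\|b_h\|\ge\kappa\,\big(h_{(1)}h_{(2)}\cdots h_{(j)}\big)^{2\lambda_j}\qquad\text{for all }h\in H_\varepsilon. \tag{3.2}$$

PROOF. Suppose not. After renumbering the coordinates, there is a sequence $h\to0$ with $1\ge h_1\ge\dots\ge h_p$ along which

$$\|b_h\|=o(w),\qquad w=(h_1\cdots h_j)^{2\lambda_j}. \tag{3.3}$$

We pass to subsequences without changing the notation. Let $i_0$ be the least index outside $T$, so that $u=h_{i_0}^2$ in Lemma 2.3.

We shall evaluate $P_h$ along a curve in $V$. By a *branch* we mean a map $s\mapsto\xi(s)\in V$, holomorphic for large $|s|$ and meromorphic at $\infty$, at least one of whose coordinates has a pole at $\infty$. If a coordinate takes infinitely many values on an algebraic subset of $V$, that subset contains a branch on which this coordinate has a pole. Indeed, the coordinate is nonconstant on some irreducible curve in the subset. It therefore has a pole on the compact Riemann surface of the curve, and we take $1/s$ to be a local parameter there.

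The choice of the branch depends on the sequence.

(i) Suppose that $w\ge u^M$ along a subsequence, for some integer $M$. Take a point $\xi^0$ on a component of $V$ of dimension $p-j+1$. The $p-j$ equations $\xi_i=\xi_i^0$, $i>j$, cut this component in a set of dimension at least $1$. We choose a branch in that set.

(ii) Otherwise, for every $M$ we have $w\le u^M$ eventually. Since $i_0\notin T$, we may choose a branch on which $\xi_{i_0}$ has a pole.

In either case let $S$ be the set of coordinates which have a pole. It is disjoint from $T$. For $i\in S$ write $\xi_i(s)^2\sim\alpha_is^{e_i}$ as $s\to\infty$, where $\alpha_i\ne0$ and $e_i$ is a positive integer. Put

$$t=\max_{i\in S}h_i^{2/e_i}.$$

Then $t\to0$, and along a subsequence

$$\alpha_ih_i^2t^{-e_i}\to a_i\qquad(i\in S), \tag{3.4}$$

where the $a_i$ are not all zero. Let $N=N(a,e)$.

In case (i) we have $S\subset\{1,\dots,j\}$, so (2.4) gives

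$$t^N\ge\Big(\prod_{i\in S}t^{e_i}\Big)^{\lambda_j}\ge\Big(\prod_{i\in S}h_i^2\Big)^{\lambda_j}\ge w\ge u^M .$$

In case (ii) we have $t\ge u$, so $t^N\ge u^N\ge w$ eventually. In both cases there is a fixed integer $r\ge N$ such that eventually

$$t^N\ge w\qquad\text{and}\qquad t^N\ge u^r. \tag{3.5}$$

Use this $r$ in Lemma 2.3. The polynomials $P_h$ lie in a fixed finite-dimensional space $\mathcal P$. For $P\in\mathcal P$, let $L(P)$ be the coefficient of $s^N$ in the Laurent series of $P(\xi(s))$. The functional $L$ vanishes on $I\cap\mathcal P$. On the other hand, the functionals $P\mapsto\langle P(\partial)f,\varphi\rangle$, $\varphi\in C_c^\infty(U)$, form a linear space whose common kernel is exactly $I\cap\mathcal P$. Therefore one fixed $\varphi$ satisfies

$$\langle P(\partial)f,\varphi\rangle=L(P)\qquad\text{for all }P\in\mathcal P. \tag{3.6}$$

The coordinates outside $S$ stay bounded on the branch as $s\to\infty$. It follows from (3.4) that, uniformly on $|\sigma|=1$,

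$$P_h(\xi(\sigma/t))\to\prod_{i\in S}\Phi_r(a_i\sigma^{e_i})-1 .$$

By Cauchy's formula, $t^{-N}L(P_h)$ tends to the coefficient $A$ of $\sigma^N$ on the right. Since $r\ge N$, this is also the coefficient of $\sigma^N$ in (2.3), so $A\ne0$. From (2.7), (3.5) and (3.6),

$$\int b_h\varphi=(A+o(1))\,t^N .$$

Thus $\|b_h\|$ is eventually at least a positive multiple of $w$, contrary to (3.3). ∎

**THEOREM 3.2.** *(Lower bound for the error). Let $f$ be a density which is not an exponential polynomial on $U$, and put*

$$j=c+1,\qquad d=\frac p{j\lambda_j},\qquad r_n=n^{-2/(4+d)},\qquad v_n=n^{-d/(4+d)}.$$

*There are $\varepsilon,\kappa>0$ such that the following hold with probability one.*

*(a) For all large $n$, $\ \inf_{h\in H_\varepsilon}J_n(h)\ge\kappa r_n$.*

*(b) If $c\le p-2$, then for every sequence $h(n)\in H_\varepsilon$ with $J_n(h(n))=O(r_n)$, all the ratios $h_i(n)/v_n^{1/p}$ are bounded away from $0$ and $\infty$.*

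*For the kernels of Lemma 2.2, $d=p/(c+1)$.*

PROOF. Note that $\int_Uf>0$ and that $r_n=(nv_n)^{-1/2}=v_n^{2/d}$. If $v\le v_n$, (a) follows from Lemma 2.4. If $v>v_n$, then

$$(h_{(1)}\cdots h_{(j)})^{2\lambda_j}\ge v^{2j\lambda_j/p}=v^{2/d}>r_n .$$

By Kiefer's law of the iterated logarithm [8], $\sup|F_n-F|=O((n^{-1}\log\log n)^{1/2})$ almost surely, and this is $o(r_n)$. So (a) follows from (3.1) and (3.2).

For (b), put $y_i=h_{(i)}/v_n^{1/p}$. Lemma 2.4 gives $y_1\cdots y_p\ge1/B$ for some constant $B$. From (3.1) and (3.2) we get $y_1\cdots y_j\le B$, after increasing $B$. The $y_i$ decrease with $i$, so $y_j,\dots,y_p$ are bounded above. Since $j<p$ and $y_{j+1}\cdots y_p\ge B^{-2}$, the smallest ratio $y_p$ is bounded below. Finally, $y_1\le By_p^{1-j}$. ∎

By the Schwarz inequality and Fatou's lemma, (a) also gives a lower bound of order $r_n^2$ for the mean integrated square error over $U$.

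**THEOREM 3.3.** *(The best exponent). Consider the numbers $\theta$ such that $EJ_n(h(n))=O(n^{-\theta})$ for some sequence $h(n)\to0$ and some density which is not an exponential polynomial on $U$. Their supremum is $2\lambda_p/(4\lambda_p+1)$, which is less than $1/2$.*

PROOF. In Theorem 3.2 we have $d\ge1/\lambda_p$, so no larger exponent is possible. Conversely, let $\theta<2\lambda_p/(4\lambda_p+1)$. By (2.4) there are $k\le p$, $a$ and $e$ such that $N=N(a,e)$ satisfies $2N/(4N+|e|)>\theta$. Apply Lemma 2.5 to the set consisting of the points

$$(\sqrt{a_1}\,s^{e_1},\dots,\sqrt{a_k}\,s^{e_k},0,\dots,0),\qquad|s|\le1,$$

and their conjugates. The resulting density has $V$ infinite. Put $t=n^{-1/(4N+|e|)}$, and take $h_i=t^{e_i}$ for $i\le k$ and $h_i=1/\log n$ for $i>k$. The right side of (2.10) is then $O(t^{4N}(\log n)^{p-k})$, so $EJ_n=O(n^{-\theta})$. ∎

*Remark 3.1.* In Theorem 4.2 of [1] the ratios of the bandwidths stay bounded. If we restrict $h$ by a fixed bound on $h_{(1)}/h_{(p)}$, then Theorems 3.1 and 3.2 hold with $\lambda_j$ replaced by $1$, provided only that $\gamma_1\cdots\gamma_j\ne0$. For we are then in case (i), and the limits in (3.4) can be nonzero only for the largest of the $e_i$, so Remark 2.1 applies. This covers the uniform kernel in every dimension.

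*Remark 3.2.* For analytic densities there is a pointwise statement. Let $f$ be as in Theorem 3.2 and real analytic on $U$, and let $h(n)\to0$ be nonrandom. Then

$$\limsup_{n\to\infty}\ r_n^{-2}\,E[f_{n,h(n)}(x)-f(x)]^2>0\qquad\text{for almost every }x\in U.$$

Otherwise, by Egorov's theorem, the mean square error is uniformly $o(r_n^2)$ on a compact set $C\subset U$ of positive measure on which $f>0$. The variance is asymptotic to $(nv)^{-1}f(x)(\int K_0^2)^p$, so $v/v_n\to\infty$. But $P(\partial)f$ vanishes almost everywhere on $C$ only if $P\in I$. The proofs of Lemma 2.3 and Theorem 3.1 therefore apply with bounded $\varphi$ vanishing outside $C$. They give $\int_C|b_h|\ge\kappa v^{2/d}$, a contradiction.

## 4. Case of equal bandwidths

In this section $h_1=\dots=h_p$, and $h$ denotes their common value. Put

$$s_k(\xi)=\sum_{i=1}^p\xi_i^{2k},\qquad\Delta_k=s_k(\partial),$$

so that $\Delta_1$ is the Laplacian. By (2.2),

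$$\prod_{i=1}^p\Phi(h^2\xi_i^2)=\exp\sum_{k\ge1}\gamma_kh^{2k}s_k(\xi)=1+\sum_{k\ge1}h^{2k}B_k(\xi), \tag{4.1}$$

where $B_k-\gamma_ks_k$ is a polynomial in $s_1,\dots,s_{k-1}$ without constant term.

**THEOREM 4.1.** *(The orders of the bias). Suppose $\gamma_1\cdots\gamma_p\ne0$, and let $f$ be any density.*

*(a) Suppose that $\Delta_jf$, with $j\le p$, is the first of the distributions $\Delta_1f,\Delta_2f,\dots$ which is not zero on $U$. Then, for some $\varepsilon>0$, with probability one*

$$\liminf_{n\to\infty}\ n^{2j/(4j+p)}\inf_{h\le\varepsilon}J_n(h)>0 .$$

*If $j\ge2$, the choice $h=n^{-1/(4j+p)}$ gives mean square error $O(n^{-4j/(4j+p)})$, uniformly on compact subsets of $U$, for the smooth version of $f$.*

*(b) If $\Delta_1f=\dots=\Delta_pf=0$ on $U$, then $f$ is a polynomial there, and $b_h(x)=0$ whenever $x+[-h,h]^p\subset U$.*

PROOF. Apply Taylor's theorem to a test function. By (4.1), $h^{-2j}b_h\to\gamma_j\Delta_jf$ as distributions on $U$. Hence $\|b_h\|\ge\kappa h^{2j}$ for small $h$, and the lower bound follows as in Theorem 3.2. If $j\ge2$, then $f$ is harmonic on $U$, and so is smooth by Weyl's lemma. On compact subsets the bias is then $O(h^{2j})$ and the variance is $O(1/(nh^p))$.

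For (b), Newton's identities show that $s_1,\dots,s_p$ generate the same ideal as the elementary symmetric functions of $\xi_1^2,\dots,\xi_p^2$. This ideal contains each $\xi_i^{2p}$, so $f$ is a polynomial on $U$. It also contains each $B_k$, so the finite Taylor expansion of the bias vanishes. ∎

Part (b) is essentially known. Its solutions form a space of dimension $2^pp!$, by Steinberg [9], and for the uniform kernel they are the cubic harmonics of [7]. We can now show that (1.2) cannot be improved for any value of $c$.

**THEOREM 4.2.** *(Attainment of the bound). For each $c\in\{0,\dots,p-1\}$ there is a density, not an exponential polynomial on $U$, which has this value in (2.1) and for which the choice $h=n^{-1/(4c+4+p)}$ gives*

$$\sup_{x\in U}E[f_{n,h}(x)-f(x)]^2=O(n^{-4/(4+d)}),\qquad EJ_n(h)=O(n^{-2/(4+d)}),\qquad d=\frac p{c+1}.$$

PROOF. Let $W$ be the cone $\{s_1=\dots=s_c=0\}$ in $\mathbb C^p$. Its dimension is at least $p-c$. It is exactly $p-c$, because the $p-c$ further equations $s_{c+1}=\dots=s_p=0$ leave only the origin.

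Apply Lemma 2.5 with $Z=W\cap\{|\xi|\le1\}$. The density (2.9) satisfies $\Delta_kf=0$ on $U$ for $k\le c$, so $V\subset W$. Also $V$ contains infinitely many points of each line of $W$ through the origin, so $V=W$. By (4.1), the right side of (2.10) is $O(h^{4c+4}+1/(nh^p))$, and the result follows. ∎

*Remark 4.1.* The extreme case has a simple example. Let $p\ge2$ and $\omega=\exp(\pi\sqrt{-1}/p)$. Near $\bar U$ let

$$f(x)=A-B\log|\omega x_1+\omega^2x_2+\dots+\omega^px_p-z_0|,$$

where $|z_0|$ is large and $A,B>0$ are chosen so that $f$ extends to a density. This is not an exponential polynomial. Since $\sum_{i=1}^p\omega^{2ki}=0$ for $1\le k<p$, we have $\Delta_1f=\dots=\Delta_{p-1}f=0$. The bias is $O(h^{2p})$, and $h=n^{-1/(5p)}$ gives mean square error $O(n^{-4/5})$. For the kernels of Lemma 2.2, no choice of small bandwidths improves this order on $U$.

*Remark 4.2.* Neither restriction on $f$ in Theorem 3.2 can simply be omitted. A density which is affine in each variable near $\bar U$ is an exponential polynomial, and is estimated on $U$ without bias for all small bandwidths. Next, suppose that near $\bar U$ the density is a smooth function of $x_1$ alone, and is not an exponential polynomial on $U$. Then $c=p-1$, and the rate $n^{-2/5}$ is attained with $h_1=n^{-1/5}$ and the other bandwidths fixed.

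Finally, Theorem 4.2 of [1] asserts that the best bandwidths are equal. This is not literally so: when the $\partial_i^2f(x)$ are nonzero and of one sign, the leading term of the bias is smallest, for given $v$, when the products $h_i^2|\partial_i^2f(x)|$ are equal. Theorems 3.2 and 4.2 give a sense in which the assertion is true. For the kernels of Lemma 2.2, and among densities with a given value of $c$, unequal small bandwidths never improve on the best rate that equal ones can attain.
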